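\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\A}{\bm{A}}
\newcommand{\av}{\bm{a}}
\newcommand{\e}{\bm{e}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{\top}
\newcommand{\cone}[1]{\mathrm{cone}\{#1\}}

\title{Identifiability of Nonnegative Matrix Factorization\\ Without Cone Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a simpler proof of the theorem of Fu, Huang and Sidiropoulos
that determinant minimization recovers the factors of a nonnegative matrix
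factorization (NMF) when one factor is \emph{sufficiently scattered}. One
application of the intermediate value theorem replaces all the convex analysis
in the known proof. For rank at least three, the argument does not use the cone
inclusion on which that proof rests. As in the original proof, scattering is
imposed on the factor with its columns normalized, and a $4\times3$ example
shows that the theorem has to be read this way.
\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), a matrix $\X\in\R^{M\times N}$ is
written as $\X=\W\Hm^\T$, with $\W\in\R^{M\times r}$, $\Hm\in\R^{N\times r}$,
and at least one of the two factors nonnegative. The columns of the factors are
meant to represent sources, spectra or topics. Such a reading is justified only
if the data determine them up to order and scale, that is, if the model is
identifiable.

The first guarantees, due to Donoho and Stodden \cite{DS} and Laurberg et al.\
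\cite{Lau}, were based on separability. Huang et al.\ \cite{HSS} showed that it
is enough for both factors to be sufficiently scattered. Fu et al.\ \cite{FMHS}
and Lin et al.\ \cite{Lin} then showed that volume minimization (VolMin) needs
scattering of $\Hm$ alone, provided that its rows sum to one. Fu, Huang and
Sidiropoulos \cite{FHS} obtained the corresponding theorem with the columns of
$\Hm$ summing to one. Their proof dualizes an inclusion between two cones, uses
the formula for the dual of a second-order cone to bound a determinant, and then
examines the case of equality.

Here we prove the theorem of \cite{FHS} without this duality argument. The idea
is to take a vector with a negative entry and raise all its other entries.
Scattering prevents the sum of the entries from ever being equal to the
Euclidean norm. Since the sum is eventually the larger of the two, it was larger
from the start. This strict inequality is all that the determinant bound needs.

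\section{Background}

We write $\e_k$ for the $k$th coordinate vector, $\one$ for an all-one vector
and $\|\cdot\|$ for the Euclidean norm. Inequalities between matrices are
entrywise.

\begin{Def}[Identifiability]
A criterion \emph{identifies} the factorization $\X=\W_\natural\Hm_\natural^\T$
if each of its optimal solutions has the form
$(\W_\natural\bm\Pi\bm D,\ \Hm_\natural\bm\Pi\bm D^{-1})$, with $\bm\Pi$ a
permutation matrix and $\bm D$ an invertible diagonal matrix.
\end{Def}

Let $\cone{\Hm^\T}=\{\Hm^\T\bm\theta\mid\bm\theta\ge\zero\}$ be the cone
generated by the rows of $\Hm$. Separability means that this cone is the whole
nonnegative orthant. The following condition asks for less.

\begin{Def}[Sufficiently Scattered \cite{HSS,FHS}]\label{def:ssc}
We call $\Hm\in\R_+^{N\times r}$ \emph{sufficiently scattered} when
\begin{enumerate}
\item[(S1)] $\cone{\Hm^\T}$ contains
$\Cc=\{\x\mid\one^\T\x\ge\sqrt{r-1}\,\|\x\|\}$, and
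\item[(S2)] the only vectors $\y$ with $\Hm\y\ge\zero$ and $\one^\T\y=\|\y\|$
are the nonnegative multiples of $\e_1,\dots,\e_r$.
\end{enumerate}
\end{Def}

This is \cite[Definition~3]{FHS} with its notation written out, as in \cite{GL}.
In \cite{FHS}, the two requirements on $\y$ in (S2) appear as membership in the
dual cone $\cone{\Hm^\T}^*$ and in the boundary of
$\Cc^*=\{\y\mid\one^\T\y\ge\|\y\|\}$.

In the existing proofs, (S1) does the main work. One uses that the dual of $\Cc$
is indeed $\Cc^*$, which is a standard but separate calculation, and that
duality reverses inclusions. Together these give $\|\av\|\le\one^\T\av$ whenever
$\Hm\av\ge\zero$. Hadamard's inequality turns this into a determinant bound, and
(S2) settles the equality case. This is the argument of \cite{FHS}, which builds
on \cite{FMHS,HFS}. Leplat et al.\ \cite{LGA} adapted it to a normalization of
$\W$; see also \cite[Section~6.2]{VT}. Abdolali et al.\ \cite[Theorem~1]{ABG}
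treated a closely related problem using the polar of a ball, a trace bound and
an analysis of equality. Gillis and Luce \cite{GL} used the same cone duality to
recast Definition~\ref{def:ssc} as the maximization of a norm over a polytope.

\section{Main Result}

The theorem to be proved is the following.

\begin{Theorem}[Fu, Huang and Sidiropoulos \cite{FHS}]\label{thm:main}
Let $\X=\W_\natural\Hm_\natural^\T$ have rank $r$, where
$\W_\natural\in\R^{M\times r}$ and $\Hm_\natural\in\R_+^{N\times r}$. Suppose
that $\Hm_\natural$, with its columns scaled to sum to one, is sufficiently
scattered. Then the criterion
\begin{equation}\label{eq:crit}
\min_{\W\in\R^{M\times r},\ \Hm\in\R^{N\times r}}\ \det(\W^\T\W)
\qquad\text{s.t.}\qquad
\X=\W\Hm^\T,\quad \Hm^\T\one=\one,\quad \Hm\ge\zero
\end{equation}
attains its minimum and identifies $(\W_\natural,\Hm_\natural)$.
\end{Theorem}

The words ``with its columns scaled to sum to one'' call for a comment. The
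statement in \cite{FHS} omits them, because that paper regards the scaling as no
loss of generality. Its proof does use $\Hm_\natural^\T\one=\one$, both to
compute the column sums of the change of basis and to make the ground truth
feasible. However, Vu Thanh and Gillis \cite[Remark~1]{VG} have pointed out that
this normalization can destroy identifiability. In Section~\ref{sec:disc} we
check on an example that the statement is false if scattering is assumed only
before scaling. Theorem~\ref{thm:main} is thus the full result established in
\cite{FHS}: it covers every $r$, and it places no sign or sparsity restriction
on $\W_\natural$.

Table~\ref{tab:compare} compares the two proofs. We keep the change of basis and
the use of Hadamard's inequality from \cite{FHS}. The conclusion of
Lemma~\ref{lem:key} below is also known, by way of duality \cite{FHS,GL}. Our
contribution is its proof by continuity, which to our knowledge is new. The
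argument of \cite{FHS} is short once its facts from convex analysis are granted;
the one below needs none of them.

\begin{table}[ht]
\centering
\caption{What the two proofs use.}\label{tab:compare}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{FHS} & This letter\\
\hline
The inclusion (S1) & for every $r$ & only for $r\le2$\\
Computation of the dual of $\Cc$ & taken as known & no\\
Duality reverses inclusions & cited & no\\
Scattered matrices have full rank & cited & no\\
Hadamard's inequality & quoted & proved in one line\\
Intermediate value theorem & no & yes\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorem 1}

Scattering enters only through one lemma.

\begin{Lemma}\label{lem:key}
Let $\Hm$ be sufficiently scattered and let $\Hm\av\ge\zero$. If $\av$ is not a
nonnegative multiple of a coordinate vector, then $\|\av\|<\one^\T\av$.
\end{Lemma}

\begin{proof}
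If $\av\ge\zero$, then $\av$ has two positive entries, and the claim follows on
squaring. So let $a_j<0$. Then $r\ge3$, since for $r\le2$ we would have
$\e_j\in\Cc\subseteq\cone{\Hm^\T}$ and hence $a_j\ge0$. For $t\ge0$ put
\[
\y_t=\av+t(\one-\e_j),\qquad f(t)=\one^\T\y_t-\|\y_t\|.
\]
We have $\Hm\y_t\ge\Hm\av\ge\zero$, and the $j$th entry of $\y_t$ is negative.
By (S2), the continuous function $f$ has no zero. As $t\to\infty$, we have
$f(t)/t\to r-1-\sqrt{r-1}>0$. Hence $f(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Column scalings can be absorbed in $\bm D$, so we take $\Hm_\natural$ to be the
scaled matrix of the hypothesis and scale $\W_\natural$ inversely. Then
$(\W_\natural,\Hm_\natural)$ is feasible.

Let $(\W,\Hm)$ be any feasible pair. Since $\X$ has rank $r$, all four factors
have rank $r$, and the columns of $\Hm$ and of $\Hm_\natural$ are two bases of
the row space of $\X$. Thus $\Hm=\Hm_\natural\A$ and $\W\A^\T=\W_\natural$ for
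an invertible $\A=[\av_1,\dots,\av_r]$, and
\begin{equation}\label{eq:A}
\Hm_\natural\A\ge\zero,\qquad
\one^\T\A=\one^\T\Hm_\natural\A=\one^\T,\qquad
\det(\W^\T\W)=\frac{\det(\W_\natural^\T\W_\natural)}{(\det\A)^2}>0.
\end{equation}
By Lemma~\ref{lem:key}, each $\av_i$ is a coordinate vector or has norm less
than one. If the invertible matrix $\A$ is not a permutation matrix, at least
one column is of the second kind. Writing $\A=\bm Q\bm R$ with $\bm Q$
orthogonal and $\bm R$ triangular, we then get
\[
|\det\A|=\prod_{i=1}^r|R_{ii}|\le\prod_{i=1}^r\|\bm R\e_i\|
=\prod_{i=1}^r\|\av_i\|<1,
\]
so by \eqref{eq:A} the pair $(\W,\Hm)$ is strictly worse than
$(\W_\natural,\Hm_\natural)$. The optimal solutions are therefore exactly the
pairs $(\W_\natural\bm\Pi,\Hm_\natural\bm\Pi)$.
\end{proof}

The variant of \cite{FHS} in which all columns sum to some $\rho>0$ has the same
proof, since $\rho$ cancels in the middle equation of \eqref{eq:A}.

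\section{Validation and Discussion}\label{sec:disc}

Nothing in this section is needed for the proof. We first validate our reading
of the hypothesis. Take $\W_\natural=\bm I_3$ and
\[
\Hm_\natural=\begin{bmatrix}6&2&0\\6&0&2\\0&1&0\\0&0&1\end{bmatrix},\qquad
\W=\begin{bmatrix}-6&9&9\\0&3&0\\0&0&3\end{bmatrix},\qquad
\Hm=\frac16\begin{bmatrix}0&4&0\\0&0&4\\3&2&0\\3&0&2\end{bmatrix}.
\]
The unscaled matrix $\Hm_\natural$ has rank three, and it is sufficiently
scattered.

To check (S1), let $\x\in\Cc$ and $\sigma=x_2+x_3$. Then
$(x_1+\sigma)^2\ge2\|\x\|^2\ge2x_1^2+\sigma^2$, so $x_1(2\sigma-x_1)\ge0$.
Together with $x_1+\sigma\ge0$, this gives $0\le x_1\le2\sigma$. By symmetry
$\x\ge\zero$. Choosing $\tau\in[0,1]$ with $x_1=3\tau\sigma$, we can write
\[
\x^\T=\tau x_2\,(3,1,0)+\tau x_3\,(3,0,1)+(1-\tau)\,(0,x_2,x_3),
\]
which is a nonnegative combination of the rows of $\Hm_\natural$.

To check (S2), let $\Hm_\natural\y\ge\zero$ and $\one^\T\y=\|\y\|$. The first
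relation says that $y_2,y_3\ge\max\{0,-3y_1\}$. Squaring the second then gives
\[
0=y_1y_2+y_1y_3+y_2y_3\ge\tfrac13y_2y_3 .
\]
The right side would be positive if $y_1<0$. So $\y\ge\zero$, and the equality
shows that $\y$ has at most one nonzero entry.

Now $(\W,\Hm)$ is feasible in \eqref{eq:crit} for $\X=\Hm_\natural^\T$, with
objective value $54^2$. The column sums of $\Hm_\natural$ are $12,3,3$, so every
feasible scaled and permuted copy of the ground truth has the larger value
$108^2$. The minimum is attained, because it corresponds to maximizing
$|\det\A|$ over the compact set of those $\A$ for which $\Hm_\natural\A$ is
nonnegative with unit column sums. Hence \eqref{eq:crit} has optimal solutions,
and none of them recovers the ground truth.

Lemma~\ref{lem:key} also yields the identifiability of VolMin \cite{FMHS,Lin}
under Definition~\ref{def:ssc}. There the normalization is
$\Hm\one=\Hm_\natural\one=\one$, which gives $\A\one=\one$. The positive numbers
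$\one^\T\av_i$ then have mean one, so
$|\det\A|\le\prod_i\|\av_i\|\le\prod_i\one^\T\av_i\le1$ by the inequality of
arithmetic and geometric means. Equality again forces every $\av_i$ to be a
coordinate vector.

The proof explains, too, how the two parts of Definition~\ref{def:ssc} are
related. For $r\ge3$, it derives $\cone{\Hm^\T}^*\subseteq\Cc^*$ from
$\Hm\ge\zero$ and (S2) alone. This inclusion is equivalent to (S1)
\cite[Section~3]{GL}. Thus \emph{(S2) implies (S1) for $r\ge3$}. This observation
and our proof concern the definition used in \cite{FHS}. We make no claim about
the variant in \cite{FMHS}, where (S2) is replaced by a weaker condition on
orthogonal matrices.

In summary, the theorem of Fu, Huang and Sidiropoulos follows from a change of
basis, Hadamard's inequality, and the fact that a continuous function without
zeros on a half-line keeps its sign.

\begin{thebibliography}{99}

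\bibitem{DS} D.~Donoho and V.~Stodden, ``When does non-negative matrix
factorization give a correct decomposition into parts?'' in \emph{Proc.\ NIPS},
2003.

\bibitem{Lau} H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and
S.~H. Jensen, ``Theorems on positive data: On the uniqueness of NMF,''
\emph{Comput.\ Intell.\ Neurosci.}, 2008.

\bibitem{HSS} K.~Huang, N.~D. Sidiropoulos, and A.~Swami, ``Non-negative matrix
factorization revisited: Uniqueness and algorithm for symmetric decomposition,''
\emph{IEEE Trans.\ Signal Process.}, vol.~62, 2014.

\bibitem{FMHS} X.~Fu, W.-K. Ma, K.~Huang, and N.~D. Sidiropoulos, ``Blind
separation of quasi-stationary sources: Exploiting convex geometry in covariance
domain,'' \emph{IEEE Trans.\ Signal Process.}, vol.~63, 2015.

\bibitem{Lin} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi,
``Identifiability of the simplex volume minimization criterion for blind
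hyperspectral unmixing: The no-pure-pixel case,'' \emph{IEEE Trans.\ Geosci.\
Remote Sens.}, vol.~53, 2015.

\bibitem{FHS} X.~Fu, K.~Huang, and N.~D. Sidiropoulos, ``On identifiability of
nonnegative matrix factorization,'' \emph{IEEE Signal Process.\ Lett.}, vol.~25,
no.~3, 2018. References are to the preprint arXiv:1709.00614.

\bibitem{GL} N.~Gillis and R.~Luce, ``Checking the sufficiently scattered
condition using a global non-convex optimization software,'' arXiv:2402.06019,
2024.

\bibitem{HFS} K.~Huang, X.~Fu, and N.~D. Sidiropoulos, ``Anchor-free correlated
topic modeling: Identifiability and algorithm,'' in \emph{Proc.\ NIPS}, 2016.

\bibitem{LGA} V.~Leplat, N.~Gillis, and A.~M.~S. Ang, ``Blind audio source
separation with minimum-volume beta-divergence NMF,'' arXiv:1907.02404, 2019.

\bibitem{VT} O.~Vu Thanh, ``Low-rank matrix factorizations with volume-based
constraints and regularizations,'' arXiv:2412.06380, 2024.

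\bibitem{ABG} M.~Abdolali, G.~Barbarino, and N.~Gillis, ``Dual simplex volume
maximization for simplex-structured matrix factorization,'' arXiv:2403.20197,
2024.

\bibitem{VG} O.~Vu Thanh and N.~Gillis, ``Maximum-volume nonnegative matrix
factorization,'' arXiv:2602.04795, 2026.

\end{thebibliography}
\end{document}
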